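\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\as}{\mathsf{a}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Opp}{\mathbf{O}}
\newcommand{\DG}{\mathbf{DG}}
\newcommand{\DS}{\mathbf{DS}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\I}{\emph{I}\xspace}
\newcommand{\Me}{\emph{Me}\xspace}
\newcommand{\My}{\emph{My}\xspace}
\newcommand{\You}{\emph{You}\xspace}
\newcommand{\Your}{\emph{Your}\xspace}

\begin{document}
\title{Winning Levels for Hybrid Logic\\
{\large A Short Route from the Disjunctive Game to Its Calculus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Winning Levels for Hybrid Logic}
\institute{}
\maketitle

\begin{abstract}
Freiman's disjunctive game connects the semantic game of basic hybrid logic
with an analytic sequent calculus. We give a short, self-contained proof that
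the game and the calculus both capture validity. The proof also shows that one
regulation serves for all game valid states, and that under it each such state
is won within a number of moves depending only on the state.

\keywords{Hybrid logic \and disjunctive games \and completeness.}
\end{abstract}

\section{Introduction}
In a semantic game in the style of Hintikka \cite{Hintikka}, two players, \I
and \You, dispute the truth of a formula in one model. To capture validity, one
hides the model and lets \Me keep spare copies of positions. The resulting
\emph{disjunctive states} were used by Ferm\"uller and Metcalfe \cite{FM} for
\L ukasiewicz logic. Freiman \cite{Freiman} carried the method over to hybrid
logic, where a move may consist in choosing one of infinitely many nominals. He
showed that \I can win the disjunctive game exactly if \I can win one of its
component games over each named model \cite[Theorem~2]{Freiman}. From this he
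obtained a finitely branching, sound and complete calculus $\DS$
\cite[Theorem~3]{Freiman}. We reprove both results, for the same game and the
same calculus.

The proof in \cite{Freiman} builds an exhaustive strategy from an enumeration
of triples in which each triple recurs infinitely often. It reads a model off
the syntax of a failed run and checks the atomic formulas by cases. Finite
branching is obtained afterwards by a further argument, and the reduction of
validity to named models is quoted from the literature. The method is developed
further in the dissertation \cite{Thesis}. The most streamlined version of the
argument that we know is due to Freiman, Olarte, Pimentel and Ferm\"uller
\cite{FOPF}, for a related logic and a game in which \I schedule the moves. It
uses a recurring enumeration of pairs, the Gale--Stewart theorem and a
syntactic model, and it again finitizes strategies in a separate step.

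Our proof rests on two observations. The first is that, up to renaming
nominals, \You have only finitely many moves. It is therefore enough to sort
states into \emph{levels}, according to the finite number of moves that \I need
to win. The levels supply the regulation, the strategy and the finite proof at
once. The second is that countermodels to larger and larger sets of elementary
states can be merged by declaring true what holds in almost all of them. We
thus never need to know what a valid elementary state looks like. There is no
recurring enumeration, no appeal to determinacy, no analysis of atomic clashes
and no separate finitization of strategies. The reduction to named models comes
out as a consequence.

The ingredients are classical. The levels are the attractor construction for
reachability games \cite{GTW}, and the interchangeability of fresh names is
familiar from nominal sets \cite{Pitts}. Like the earlier proofs, ours passes
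through a Hintikka set, which we obtain in the manner of Smullyan's consistency
properties \cite{Smullyan}. The merged model is the named part of a reduced
product \cite{FMS}. No theorem from these works is assumed.

Sections~\ref{sec:prelim} and~\ref{sec:truth} recall the logic and its semantic
game. Section~\ref{sec:valid} proves the main theorem, and
Section~\ref{sec:calc} reads off the result about $\DS$.

\section{Preliminaries}\label{sec:prelim}
Fix disjoint countably infinite sets $N$ of nominals $i,j,k,\dots$ and $P$ of
propositional variables $p,q,\dots$. Formulas are given by
\[
\phi ::= p\mid i\mid R(i,j)\mid \phi\wedge\phi\mid \phi\vee\phi\mid
\phi\rightarrow\phi\mid \neg\phi\mid @_i\phi\mid \Box\phi\mid \Diamond\phi .
\]
The first three kinds are \emph{elementary}. A \emph{model}
$\M=(\W,\R,\V,\as)$ consists of a non-empty set $\W$ of worlds, a binary
relation $\R$ on $\W$, a valuation $\V\colon P\to\mathcal P(\W)$ and an
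assignment $\as\colon N\to\W$. It is \emph{named} if $\as$ is onto.

At a world $w$, the formula $p$ holds iff $w\in\V(p)$, the formula $i$ holds
iff $w=\as(i)$, and $R(i,j)$ holds iff $\as(i)\,\R\,\as(j)$. The connectives
are classical. Further, $@_i\phi$ holds iff $\phi$ holds at $\as(i)$, and
$\Box\phi$ (respectively $\Diamond\phi$) holds iff $\phi$ holds at every
(respectively some) $\R$-successor of $w$. A formula is \emph{valid} if it
holds at all worlds of all models. Changing $\as(j)$ does not affect formulas
in which $j$ does not occur.

\section{A Game over One Model}\label{sec:truth}
We use the version of the semantic game in which worlds are given by nominals,
since this is the version underlying the disjunctive game of \cite{Freiman}. A
\emph{game state} is either \emph{local}, of the form $\Pro,i:\phi$ or
$\Opp,i:\phi$, or \emph{global}, of the form $\Pro:\phi$ or $\Opp:\phi$. The
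letter records whether \I am proponent or opponent. Local states with an
elementary formula are \emph{elementary}. Every other state has children, and
is either an \emph{I-state} or a \emph{Y-state}:
\[
\begin{array}{l@{\qquad}c@{\qquad}l}
\text{state} & \text{type} & \text{children}\\ \hline
\Pro,i:\phi\vee\psi & \mathrm I & \Pro,i:\phi\ \text{ and }\ \Pro,i:\psi\\
\Pro,i:\phi\wedge\psi & \mathrm Y & \Pro,i:\phi\ \text{ and }\ \Pro,i:\psi\\
\Pro,i:\phi\rightarrow\psi & \mathrm I & \Opp,i:\phi\ \text{ and }\ \Pro,i:\psi\\
\Pro,i:\neg\phi & \mathrm I & \Opp,i:\phi\\
\Pro,i:@_k\phi & \mathrm I & \Pro,k:\phi\\ \hline
\Pro,i:\Diamond\phi & \mathrm I & \Pro,j:R(i,j)\wedge\phi\quad(j\in N)\\
\Pro,i:\Box\phi & \mathrm Y & \Pro,j:\neg R(i,j)\vee\phi\quad(j\in N)\\
\Pro:\phi & \mathrm Y & \Pro,j:\phi\quad(j\in N)
\end{array}
\]
The rules for $\Opp$-states arise by exchanging $\Pro$ with $\Opp$ and I with
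Y. We call the states in the last three rows, and their $\Opp$-versions,
\emph{quantifier states}. The child of a quantifier state $g$ given by $j$ is
written $g[j]$.

To define the \emph{degree} of a state, count $1$ for each connective and each
$@$, count $3$ for each $\Box$ and $\Diamond$, and add $1$ if the state is
global. Children have smaller degree than their parent.

In any model, call $\Pro,i:\phi$ \emph{true} if $\phi$ holds at $\as(i)$, and
$\Pro:\phi$ true if $\phi$ holds everywhere. An $\Opp$-state is true if the
corresponding $\Pro$-state is false. For named $\M$, the game $\mathbf G(\M,g)$
starts at $g$. \I choose a child at I-states, \You choose one at Y-states, and
\I win if the elementary state finally reached is true in $\M$.

\begin{lemma}\label{lem:truth}
In a named model $\M$, an I-state is true iff some child is true, and a Y-state
is true iff all its children are true. Except for quantifier states, this holds
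in every model. For named $\M$, \I have a winning strategy in
$\mathbf G(\M,g)$ iff $g$ is true in $\M$.
\end{lemma}

\begin{proof}
For $\Pro$-states the equivalences restate the truth definition. In the last
three rows we use that $\as(j)$ ranges over all worlds. Passing from $\Pro$ to
$\Opp$ negates a state and its children, and so exchanges ``some'' and ``all''.
Hence, over a named model, \I can keep a true state true and \You can keep a
false state false. Runs are finite because the degree drops. \qed
\end{proof}

\section{A Game over All Models}\label{sec:valid}
A \emph{disjunctive state} is a finite non-empty multiset
$g_1\bigvee\dots\bigvee g_m$ of game states. It is \emph{elementary} if all its
members are. In the notation $D\bigvee g$ we allow $D$ to be empty. A
disjunctive state is \emph{game valid} if, for every named $\M$, it has a
member $g$ such that \I have a winning strategy in $\mathbf G(\M,g)$. A
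\emph{countermodel} is a model, named or not, in which all members are false.
By Lemma~\ref{lem:truth}, being game valid means having no named countermodel.

A \emph{regulation} $\rho$ selects a non-elementary member of each
non-elementary disjunctive state. The game $\DG(D_0,\rho)$ starts at $D_0$.
Suppose that the current state is $D\bigvee g$ and that $\rho$ selects $g$.
\begin{itemize}
\item If $g$ is a Y-state, \You move to $D\bigvee g'$ for a child $g'$ of $g$.
\item If $g$ is an I-state, \I either move to $D\bigvee g'$ for a child $g'$ of
$g$, or \emph{duplicate} $g$ by moving to $D\bigvee g\bigvee g$.
\end{itemize}
\I win a run if it ends in a game valid elementary state.\footnote{In
particular, \I do not win infinite runs. This is also how they are treated in
the proof in \cite{Freiman}.} We call $D_0$ \emph{winning} if \I have a winning
strategy in $\DG(D_0,\rho)$ for some $\rho$.

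\begin{theorem}\label{thm:main}
For every disjunctive state $D$, the following are equivalent:
\begin{enumerate}
\item $D$ has no countermodel;
\item $D$ is game valid;
\item $D$ is winning.
\end{enumerate}
Moreover, there is a regulation $\rho_0$ such that for every game valid $D$
there is an $n\in\mathbb N$ for which \I can win $\DG(D,\rho_0)$ within $n$
moves, however \You play.
\end{theorem}

The equivalence of 2 and 3 is \cite[Theorem~2]{Freiman}. Taking $D$ to be
$\Pro:\phi$ gives the following.

\begin{corollary}\label{cor:valid}
A formula $\phi$ is valid iff it holds throughout all named models iff
$\Pro:\phi$ is winning.
\end{corollary}

We have already seen that 1 implies 2. For the step from 3 to 1, we show that
\You can hold on to a countermodel. Since it need not be named, \You are free
to reinterpret a nominal.

\begin{lemma}\label{lem:sound}
Suppose that $D\bigvee g$ has a countermodel.
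\begin{enumerate}
\item[(a)] If $g$ is an I-state, then $D\bigvee g\bigvee g$ has a countermodel,
and so has $D\bigvee g'$ for every child $g'$ of $g$.
\item[(b)] If $g$ is a Y-state, then $D\bigvee g'$ has a countermodel for some
child $g'$ of $g$. If $g$ is a quantifier state, one may take $g'=g[j]$ for any
$j$ not occurring in $D\bigvee g$.
\item[(c)] If $D\bigvee g$ is elementary, then it is not game valid.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\M$ be the countermodel. Duplication does not affect it. By
Lemma~\ref{lem:truth}, only quantifier states remain to be considered in (a)
and (b).

(a) Here $g$ is $\Pro,i:\Diamond\phi$ or $\Opp,i:\Box\phi$ or $\Opp:\phi$. Its
falsity means, respectively, that $\phi$ fails at all successors of $\as(i)$,
holds at all of them, or holds everywhere. Applied to the world $\as(j)$, this
says that $g[j]$ is false in $\M$.

(b) Here $g$ is $\Pro,i:\Box\phi$ or $\Opp,i:\Diamond\phi$ or $\Pro:\phi$. Its
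falsity means that there is a \emph{witness} $v$: respectively, a successor of
$\as(i)$ where $\phi$ fails, a successor where $\phi$ holds, or any world where
$\phi$ fails. Redefine $\as(j)$ to be $v$. As $j$ does not occur in
$D\bigvee g$, the members of $D$ stay false, and $g[j]$ is now false.

(c) Deleting the worlds that have no name gives a named model in which all
elementary states keep their truth values. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, 3 implies 1]
Suppose that $D$ has a countermodel. Whatever the regulation and \My strategy,
Lemma~\ref{lem:sound}(a,b) lets \You play so that every state of the run has
one. By (c), \I do not win this run. \qed
\end{proof}

\subsection*{The quickest way to win}
We define sets $\Lv_0\subseteq\Lv_1\subseteq\cdots$ of disjunctive states,
called \emph{levels}. The level $\Lv_0$ consists of the game valid elementary
states. The level $\Lv_{n+1}$ consists of the members of $\Lv_n$ and of all
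$D\bigvee g$ such that
\begin{itemize}
\item $g$ is a Y-state, and $D\bigvee g'\in\Lv_n$ for every child $g'$ of $g$;
or
\item $g$ is an I-state, and either $D\bigvee g\bigvee g\in\Lv_n$ or
$D\bigvee g'\in\Lv_n$ for some child $g'$ of $g$.
\end{itemize}
On a state in $\Lv_{n+1}\setminus\Lv_n$, let $\rho_0$ select a member $g$ for
which one of these clauses holds. On the remaining non-elementary states,
define $\rho_0$ arbitrarily. Under $\rho_0$, \I can force the game from
$\Lv_{n+1}\setminus\Lv_n$ into $\Lv_n$ in one move. Hence
\begin{equation}\label{eq:win}
\text{if $D\in\Lv_n$, then \I can win $\DG(D,\rho_0)$ within $n$ moves.}
\end{equation}

\begin{example}
From $\Pro,i:p\vee\neg p$, \I duplicate, choose a different disjunct in each
copy, and remove the negation. This leads to
$(\Pro,i:p)\bigvee(\Opp,i:p)\in\Lv_0$. So $\Pro,i:p\vee\neg p$ lies in $\Lv_4$
for every $i$, and $\Pro:p\vee\neg p$ lies in $\Lv_5$.
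\end{example}

Call a disjunctive state \emph{open} if it lies in no level. In an arbitrary
infinitely branching game, a state could be open merely because the levels of
its successors are unbounded. Here symmetry rules this out.

\begin{lemma}\label{lem:open}
Suppose that $D\bigvee g$ is open.
\begin{enumerate}
\item[(a)] If $g$ is an I-state, then $D\bigvee g'$ and $D\bigvee g\bigvee g'$
are open for every child $g'$ of $g$.
\item[(b)] If $g$ is a Y-state, then $D\bigvee g'$ is open for some child $g'$
of $g$.
\item[(c)] Some model makes all elementary members of $D\bigvee g$ false.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the definition of the levels, every move of mine at an I-state leads
from an open state to an open state. The two states are reached in one and two
such moves.

(b) Suppose that every $D\bigvee g'$ lies in some level. It suffices to find
one level containing them all, for then $D\bigvee g$ lies in the next. This is
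clear if $g$ has finitely many children, so let $g$ be a quantifier state.
Permuting the nominals preserves $\Lv_0$, the types of states and the child
relation, and therefore preserves every level. If $j$ and $k$ do not occur in
$D\bigvee g$, then swapping them turns $D\bigvee g[j]$ into $D\bigvee g[k]$. So
a single level contains $D\bigvee g[j]$ for all such $j$, and only finitely
many nominals remain.

(c) Using (a) and (b), keep replacing a non-elementary member by one of its
children while staying open. The sum of the degrees drops, so we reach an
elementary open state. It still contains the original elementary members, and
it has a countermodel because it is not in $\Lv_0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, 2 implies 3, and the bound]
By \eqref{eq:win}, it suffices to show that
\begin{equation}\label{eq:level}
\text{every game valid state lies in some level.}
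\end{equation}
So let $D_0$ be open. We construct a named countermodel.

For each I-state, fix a list of its children. Given an open state $D_n$, obtain
$D_{n+1}$ by one pass through the finitely many members of $D_n$:
\begin{itemize}
\item keep each elementary state;
\item keep each I-state and add its first $n$ children (all, if there are
fewer);
\item replace each Y-state by one of its children.
\end{itemize}
Making these changes one at a time, we can keep the state open by
Lemma~\ref{lem:open}(a,b). Let $H$ be the set of game states that occur in some
$D_n$. A Y-state in $H$ has a child in $H$. An I-state in $H$ is never removed,
so all its children are in $H$.

By Lemma~\ref{lem:open}(c), choose models $\M_n=(\W_n,\R_n,\V_n,\as_n)$ in
which the elementary members of $D_n$ are false. Write ``almost all'' for ``all
but finitely many''. Call nominals $i$ and $j$ equivalent if
$\as_n(i)=\as_n(j)$ for almost all $n$. Let $\M$ be the named model whose
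worlds are the equivalence classes $[i]$, with $\as(i)=[i]$ and
\begin{align*}
[i]\,\R\,[j] &\iff \as_n(i)\,\R_n\,\as_n(j)\ \text{ for almost all } n,\\
[i]\in\V(p) &\iff \as_n(i)\in\V_n(p)\ \text{ for almost all } n.
\end{align*}
All this is well defined because a finite intersection of cofinite sets is
cofinite. By construction, an elementary $\Pro$-state is true in $\M$ iff it is
true in almost all $\M_n$. Hence an elementary state of either kind that has
the same truth value in almost all $\M_n$ has that value in $\M$.

An elementary state in $H$ belongs to almost all $D_n$, so it is false in $\M$.
By induction on the degree and Lemma~\ref{lem:truth}, every state in $H$ is
false in $\M$: a Y-state has a false child, and an I-state has only false
children. Thus $\M$ is a named countermodel to $D_0$. \qed
\end{proof}

\begin{remark}
On game valid states, $\rho_0$ and \My moves can be chosen computably.
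Membership in $\Lv_0$ is decidable, since a countermodel to an elementary state
can be cut down to the worlds named in that state. By the symmetry above, the
clauses for $\Lv_{n+1}$ need only be tested for the nominals occurring in the
state and for one further nominal. So membership in $\Lv_n$ is decidable,
uniformly in $n$, and \I can search for the least level of the current state.
\end{remark}

\section{From Levels to Proofs}\label{sec:calc}
A sequent $\Gamma\vdash\Delta$ is another notation for a disjunctive state:
$\Gamma$ lists its $\Opp$-states and $\Delta$ its $\Pro$-states. In particular,
$\vdash\phi$ is $\Pro:\phi$. The axioms of the calculus $\DS$ of \cite{Freiman}
are the members of $\Lv_0$. Its rules are the instances of the following
schemes, in which $g$ is local:
\[
\frac{D\bigvee g\bigvee g}{D\bigvee g}\,(C)\qquad
\frac{D\bigvee g'}{D\bigvee g}\,(I)\qquad
\frac{D\bigvee g_1\quad\cdots\quad D\bigvee g_m}{D\bigvee g}\,(Y)
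\]
\[
\frac{D\bigvee g[j]}{D\bigvee g}\,(E)\qquad
\frac{\Pro,j:\phi}{\Pro:\phi}\,(U)
\]
In $(I)$, $g$ is an I-state with child $g'$. In $(Y)$, $g$ is a Y-state whose
children are exactly $g_1,\dots,g_m$. In $(E)$, $g$ is a quantifier Y-state. In
$(E)$ and $(U)$, the nominal $j$ does not occur in the
conclusion.\footnote{With the names used in \cite{Freiman}, $(C)$ comprises
$CL$ and $CR$; $(I)$ comprises $R_\vee^{1,2}$, $L_\wedge^{1,2}$,
$R_\rightarrow^{1,2}$, $R_\neg$, $R_@$, $R_\Diamond$ and $L_\Box$; $(Y)$
comprises $R_\wedge$, $L_\vee$, $L_\rightarrow$, $L_\neg$ and $L_@$; and $(E)$
comprises $R_\Box$ and $L_\Diamond$.}

\begin{theorem}\label{thm:calc}
Let $D$ consist of local states, or be of the form $\Pro:\phi$. Then $D$ is
provable in $\DS$ iff it is winning. In particular, $\vdash\phi$ is provable in
$\DS$ iff $\phi$ is valid.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sound}, no axiom has a countermodel, and if the conclusion of
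a rule has one, then so has some premise (for $(C)$ this is immediate). So a
provable state has no countermodel, and it is winning by
Theorem~\ref{thm:main}.

Conversely, a winning state is game valid, so it lies in some $\Lv_n$ by
\eqref{eq:level}. We use induction on $n$. The members of $\Lv_0$ are axioms.
For a state of the given form, the clause that puts it into $\Lv_{n+1}$ is a
rule of $\DS$ whose premises lie in $\Lv_n$ and consist of local states. The
only exception is the clause for a quantifier Y-state. There we keep just one
premise, with a fresh $j$, and apply $(E)$ or $(U)$. The last claim follows by
Corollary~\ref{cor:valid}. \qed
\end{proof}

This includes \cite[Theorem~3]{Freiman}. The condition on $D$ is there only
because $\DS$ has no other rules for global states. If the schemes are also
allowed for global $g$, the same proof covers every disjunctive state.

We also recover \cite[Proposition~2]{Freiman}, which says that a fresh nominal
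is an optimal choice for \You.

\begin{corollary}
If $g$ is a quantifier Y-state and $j$ does not occur in $D\bigvee g$, then
$D\bigvee g$ is winning iff $D\bigvee g[j]$ is winning.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that one state has a
countermodel iff the other has. One direction is Lemma~\ref{lem:sound}(b). For
the other, if $g[j]$ is false, then $\as(j)$ is a witness to the falsity of
$g$. \qed
\end{proof}

\begin{remark}
Failed proof search still yields countermodels. On local states, each pass from
$D_n$ to $D_{n+1}$ can be carried out by applying rules of $\DS$ backwards. Our
argument that $\M$ is a countermodel applies to any sequence of such passes in
which the elementary members of each $D_n$ can be made false together.
\end{remark}

\section{Conclusion and Future Work}
We have derived the adequacy of the disjunctive game and the completeness of
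$\DS$ from one statement: every game valid state lies in a finite level. Its
proof uses the symmetry of fresh nominals to handle \Your infinite choices, and
a limit of countermodels to handle elementary states.

The argument shows that the level of a valid formula is finite, but does not
estimate it. It would be interesting to determine how it grows with the length
of the formula, and to see how much of the argument survives for semantic games
with more than two payoff values.

\end{document}
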